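# Model Agreement at Every Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Two models trained independently for the same regression task can make different predictions. Eaton et al. (2026) bound their expected squared difference by four times the error reduction obtained from doubling the model size. In the worst case this certifies disagreement $\alpha$ only at some size exponential in $1/\alpha$.

We prove stronger bounds for the four methods they study, stated here for labels with $\mathbb E y^2\le 1$. (1) For stacking, doubling can be replaced by any increase in size, down to one extra model. The resulting inequality is sharp, and the worst-case size is $\Theta(e^{2/\alpha})$. Fitting the stack with dropout at keep rate $p$ multiplies the bound by $p$ and gives disagreement at most $p/2$ at every size. (2) Any two runs of gradient boosting with learning rate $\nu$ and exact weak learning disagree by at most $2\nu/(2-\nu)$ at every iteration. (3, 4) For sums of neural networks or of regression trees, all minimizers of the dropout objective agree to within $O(p)$, so polynomial size suffices for both agreement and accuracy. The leading constants are optimal. We also give a counterexample to the $O(1/k)$ boosting bound of Eaton et al.

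## 1 Introduction

Retraining a model on fresh data can change its predictions without changing its accuracy. This is studied as predictive multiplicity (Marx et al., 2020) and as churn (Milani Fard et al., 2016), and it motivates replicable learning (Impagliazzo et al., 2022). Eaton et al. (2026) ask when ordinary training procedures, run without coordination, make the *disagreement*
$$D(f,f')=\mathbb E[(f(x)-f'(x))^2]$$
small. They compare both models with an *anchor*, the midpoint $(f+f')/2$, which is a model of twice the size. If $\bar R_k$ is the expected error of a stack of $k$ base models, their main stacking theorem is
$$\mathbb E\,D(f,f')\le 4(\bar R_k-\bar R_{2k}).\tag{1}$$
Their bounds for networks and trees have the same form.

A bounded learning curve cannot drop at every doubling, so (1) gives disagreement $\alpha$ at some unknown size $k\le 2^{4/\alpha}$. We ask what the best bound of this kind is, and whether standard training parameters can give agreement at a size chosen in advance.

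### 1.1 Our Results

In this overview we assume $\mathbb E y^2\le1$. No result assumes realizability.

#### 1.1.1 Two Further Anchors

The *subset anchor* averages the models trained on all $k$-subsets of $m$ base models. It compares size $k$ with any larger size. The *crossover anchor* pools the components of two models and keeps a random half. Its mean is their midpoint, but it has their own size, so it cannot beat them if they are optimal.

#### 1.1.2 Stacking

Let $\bar J_k$ be the learning curve when the stacking weights are fitted with dropout at keep rate $p\in(0,1]$. Ordinary stacking is the case $p=1$, where $\bar J_k=\bar R_k$. Our main theorem (Theorem 3.1) implies that for all $m>k$,
$$\mathbb E\,D(f,f')\le \frac{2pm}{m-k}\,(\bar J_k-\bar J_m).\tag{2}$$
Inequality (1) is the case $p=1$, $m=2k$. Taking $m=k+1$ shows that ordinary stacking reaches disagreement $\alpha$ at some $k\le 2e^{2/\alpha}$. The full theorem also gives $\mathbb E D\le p/2$ for every $k$.

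#### 1.1.3 Gradient Boosting

With learning rate $\nu$ and exact weak learning, any two runs satisfy
$$D(f_k,f_k')\le \frac{2\nu}{2-\nu}\qquad\text{for all }k.$$
The bound does not depend on the distribution, the weak learner class, or tie-breaking. Theorem 4.1 also allows oracle errors. For $\nu=1$, Theorem 4.2 gives disagreement $8/\ln(K+1)$ within $K$ iterations.

#### 1.1.4 Neural Networks and Regression Trees

Consider sums of $k$ branches, each a network or a tree, with dropout applied to the branches. Theorem 5.1 shows that the doubling bound gains a factor of about $p$, and that any two $\varepsilon$-minimizers satisfy
$$D(f,f')\le\frac{k}{2k-1}\cdot\frac{p}{1-p}+4\varepsilon .$$
Consequently, networks with $O(n/\alpha^2)$ nodes achieve disagreement $\alpha$ and error within $\alpha$ of the best $n$-node network. The doubling argument gives size $n2^{4/\alpha}$ for this goal.

#### 1.1.5 Tightness of Our Results

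Theorem 3.1 is sharp for every $k,m,p$, and ordinary stacking can require size $\Omega(e^{2/\alpha})$. Worst-case disagreement is $(1+O(\nu))\nu$ for boosting, and $(1+O(p))p/2$ for sums with many branches.

Theorem 4.5 of Eaton et al. states a bound of $32(\tau^*)^2/k$ for exact boosting with $\nu=1$, where $\tau^*$ is the atomic norm of the best predictor. That statement is false. We construct two runs with $\tau^*\le2$ whose disagreement exceeds $k^{-0.52}$ infinitely often.

#### 1.1.6 Generalizations

Section 6 extends the learning curve bounds for stacking, networks and trees to vector predictions and strongly convex losses.

### 1.2 Interpreting the Bounds

Shrinking a model toward zero also produces agreement, but destroys accuracy. For fixed $p$ or $\nu$, the models here still approach the best error in the span of their components as $k$ grows. A smaller parameter is paid for in size.

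Like those of Eaton et al., our results concern population objectives. Our improvement for networks and trees requires parallel branches and $p<1$; at $p=1$ we recover their bound. Our boosting results are for squared loss.

### 1.3 Additional Related Work

**Agreement via averaging.** Averaging independent runs reduces expected disagreement, and the Frank–Wolfe method of Eaton et al. gives agreement under a norm budget. Both reach polynomial size through a particular procedure. Theorem 5.1 covers every approximate minimizer and imposes no norm budget. Jacot et al. (2020) bound the variance of ridge regression on Gaussian random features, whereas our base models are arbitrary.

**Subsets and sampling.** The subset anchor is a subagged predictor (Bühlmann and Yu, 2002), and Lemma 2.1 is due to Hoeffding (1948). Using it to pass from doubling to single steps follows proofs of entropy monotonicity (Artstein et al., 2004; Madiman and Barron, 2007). The crossover is a form of Maurey's sampling argument (Pisier, 1981). Zhang et al. (2018) use the related Shapley–Folkman lemma to bound duality gaps of multi-branch networks. The explicit form of the dropout penalty is standard (Srivastava et al., 2014; Arora et al., 2021).

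**Boosting.** Shrinkage is due to Friedman (2001). Our proof draws on the view of boosting as subgradient descent on the residual (Freund et al., 2017) and on the stability analysis of nonsmooth subgradient descent (Bassily et al., 2020). Small-step limits for particular randomized learners are studied by Dombry and Duchamps (2024) and in *Small Steps or Many Trees?* (2026). The latter finds variance proportional to the step size for linear learners at a fixed training time. Theorem 4.2 quantifies an argument of Jones (1987). Slow convergence of the *error* is known (Livshitz and Temlyakov, 2003; Klusowski and Siegel, 2023), and we borrow their idea of building the dictionary along the run.

## 2 Preliminaries and Anchoring Lemmas

All models lie in $L^2(P)$, where $P$ is the data distribution. Write $\langle u,v\rangle=\mathbb E_P[uv]$, $\mathrm{MSE}(f)=\|y-f\|^2$, $R(\mathcal H)=\inf_{f\in\mathcal H}\mathrm{MSE}(f)$ and $R_0=\|y\|^2$. For a random model $F$, let $\operatorname{Var}F=\mathbb E\|F-\mathbb EF\|^2$. Then
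$$\mathbb E\,\mathrm{MSE}(F)=\mathrm{MSE}(\mathbb EF)+\operatorname{Var}F.\tag{3}$$
In particular, with $\bar f=(f+f')/2$ we have the midpoint identity
$$\tfrac12\big(\mathrm{MSE}(f)+\mathrm{MSE}(f')\big)=\mathrm{MSE}(\bar f)+\tfrac14D(f,f').\tag{4}$$

A tuple $\mathbf h=(h_1,\dots,h_k)$ predicts $f_{\mathbf h}=\sum_ih_i$. Dropout keeps each component independently with probability $p$ and multiplies the kept ones by $1/p$. By (3), its expected error is
$$J(\mathbf h)=\mathrm{MSE}(f_{\mathbf h})+\lambda S(\mathbf h),\qquad S(\mathbf h)=\sum_i\|h_i\|^2,\qquad \lambda=\frac{1-p}{p}.$$
Disagreement always refers to the full predictors $f_{\mathbf h}$.

The first lemma controls the subset anchor. We include its short proof.

**Lemma 2.1 (Subset averaging; Hoeffding).** *Let $g_1,\dots,g_m$ be i.i.d., and let $F$ be a symmetric, square-integrable, Hilbert-valued function of $k\le m$ arguments. The average $U$ of $F(g_A)$ over all $k$-subsets $A\subseteq[m]$ satisfies $\operatorname{Var}U\le\frac km\operatorname{Var}F$.*

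*Proof.* The Hoeffding decomposition is $F(g_A)-\mathbb EF=\sum_{\emptyset\ne B\subseteq A}F_{|B|}(g_B)$, where terms with different $B$ are orthogonal. Let $\sigma_j^2=\mathbb E\|F_j\|^2$, so that $\operatorname{Var}F=\sum_j\binom kj\sigma_j^2$. A given $j$-set lies in a fraction $\theta_j=\binom kj/\binom mj\le k/m$ of the sets $A$. Hence
$$\operatorname{Var}U=\sum_j\binom mj\theta_j^2\sigma_j^2=\sum_j\theta_j\binom kj\sigma_j^2\le\frac km\operatorname{Var}F.\qquad\square$$

The second lemma describes the crossover.

**Lemma 2.2 (Crossover).** *Let $\mathbf h,\mathbf h'$ be $k$-tuples with predictors $f,f'$, and put $\Sigma=S(\mathbf h)+S(\mathbf h')$. Let $\mathbf z$ be a uniformly random $k$-subset of their $2k$ components. Then*
$$\mathbb Ef_{\mathbf z}=\bar f,\qquad \mathbb ES(\mathbf z)=\frac\Sigma2,\qquad \operatorname{Var}f_{\mathbf z}=\frac{2k\Sigma-\|f+f'\|^2}{4(2k-1)}.$$

*Proof.* The selection indicators have mean $1/2$, variance $1/4$ and pairwise covariance $-1/(4(2k-1))$. This gives the two means, and shows that the variance is
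$$\frac\Sigma4-\frac{\|f+f'\|^2-\Sigma}{4(2k-1)}.\qquad\square$$

## 3 Stacking

Let $Q$ be any distribution on base models. A learner draws $G=(g_1,\dots,g_k)\sim Q^k$, minimizes $J(\mathbf h)$ subject to $h_i\in\operatorname{span}(g_i)$, and outputs the resulting predictor $f_G$. For $p=1$ this is least squares. For $p<1$ it is ridge regression on the normalized base models.

In both cases $f_G$ is unique and symmetric in $G$. Let $\bar J_k$ be the expected minimum, which is nonincreasing in $k$. Let $D_k=\mathbb E\,D(f_G,f_{G'})$ for independent $G,G'$.

### 3.1 An Agreement Upper Bound

**Theorem 3.1 (Agreement for stacking).** *For all $P,Q$, all $p\in(0,1]$ and all $m>k\ge1$,*
$$D_k\le\frac{2pm}{m-k}\,(\bar J_k-\bar J_m)\,\frac{R_0-\bar J_k}{R_0-\bar J_m}.$$
*The last factor lies in $[0,1]$, with $0/0$ read as $0$.*

*Proof.* Let $\mathbf h$ be an optimal tuple for $G$, and write $S=S(\mathbf h)$. When $\lambda=0$, all terms multiplied by $\lambda$ are omitted. The function $c\mapsto J(c\mathbf h)$ is minimized at $c=1$, so
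$$\langle y,f_G\rangle=\|f_G\|^2+\lambda S=R_0-J(\mathbf h)\le R_0 .$$
Put $v=\operatorname{Var}f_G=D_k/2$, $w=v+\lambda\mathbb ES$ and $\Gamma_j=R_0-\bar J_j$. Taking expectations gives
$$\Gamma_k=\langle y,\mathbb Ef_G\rangle=\|\mathbb Ef_G\|^2+w.\tag{5}$$

We first show that
$$v\le pw.\tag{6}$$
This is trivial for $p=1$. For $p<1$, let $\mathbf z$ be the crossover of the optimal tuples for $G$ and $G'$. The selection is independent of the base models, so the selected base models have law $Q^k$, and $\mathbf z$ is feasible for them. By (3), (4) and Lemma 2.2,
$$\bar J_k\le\mathbb EJ(\mathbf z)=\bar J_k-\frac{D_k}4+\frac{4k\,\mathbb ES-\mathbb E\|f_G+f_{G'}\|^2}{4(2k-1)}.$$
Independence gives $\mathbb E\|f_G+f_{G'}\|^2\ge2v=D_k$. Hence $(2k-1)D_k\le4k\,\mathbb ES-D_k$, that is, $v\le\mathbb ES$. Thus $w\ge(1+\lambda)v=v/p$.

Next, draw $m$ base models and put $\theta=k/m$. For each $k$-subset $A$, let $\mathbf h^A$ be its optimal tuple, padded with zeros to length $m$. Let $\mathbf a$ be the average of these tuples. Then $\mathbb Ef_{\mathbf a}=\mathbb Ef_G$, and Lemma 2.1 gives $\operatorname{Var}f_{\mathbf a}\le\theta v$.

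Each index lies in a fraction $\theta$ of the subsets, so Cauchy–Schwarz gives $\|a_i\|^2\le\theta\operatorname{avg}_A\|h_i^A\|^2$. Summing over $i$ yields $\lambda\mathbb ES(\mathbf a)\le\theta\lambda\mathbb ES$. Every multiple $c\mathbf a$ is feasible for the stack of $m$ models. Using (5),
$$\Gamma_m\ge R_0-\mathbb EJ(c\mathbf a)\ge2c\Gamma_k-c^2\big(\Gamma_k-(1-\theta)w\big).$$
If $\Gamma_k=0$, then $w=0$ by (5) and we are done. Otherwise, take $c=\Gamma_m/\Gamma_k$ and rearrange:
$$(1-\theta)w\le\frac{\Gamma_k(\Gamma_m-\Gamma_k)}{\Gamma_m}.$$
By (6), $D_k\le2pw$, which completes the proof. $\square$

The two extreme choices of $m$ give the following.

**Corollary 3.2.** *For all $k,K\ge1$:*

1. $D_k\le2p(k+1)(\bar J_k-\bar J_{k+1})$.
2. $D_k\le pR_0/2$.
3. $\min_{k\le K}D_k\le2pR_0/\ln(1+K/2)$.

*Proof.* For part 1, take $m=k+1$. For part 2, use $\Gamma_k(\Gamma_m-\Gamma_k)/\Gamma_m\le\Gamma_m/4\le R_0/4$ and let $m\to\infty$. For part 3, telescope part 1 to get $\sum_{k\le K}D_k/(k+1)\le2pR_0$, and use $\sum_{k\le K}1/(k+1)\ge\ln(1+K/2)$. $\square$

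Already at $p=1$, the gain over (1) can be unbounded. Fix $k\ge2$, take $y,e_1,\dots,e_{2k-1}$ orthonormal, and let $g=\delta\xi_0y+\sum_i\xi_ie_i$ with independent standard Gaussian coefficients. Then $\bar R_{2k}=0$, while $\bar R_k,\bar R_{k+1}\to1$ as $\delta\to0$. The bound (1) tends to $4$, and the bound in part 1 tends to $0$.

Dropout does not change the limiting error. Each point in the support of $Q$ is eventually approximated by arbitrarily many draws, and spreading its coefficient over $n$ of them incurs penalty $O(1/n)$. So $\bar J_k$ and $\bar R_k$ both tend to the optimal error in the span of the support.

### 3.2 Stacking Lower Bounds

We begin with a version of the lower bound example of Eaton et al.

**Proposition 3.3 (Sharpness).** *For every $k<m$ and $p$, the ratio of the two sides in Theorem 3.1 can be made arbitrarily close to $1$.*

*Proof.* Let $y$ be a uniform sign. For $i\le N$ let $x_i=y\xi_i$, where the $\xi_i$ are independent signs with mean $c\in(0,1)$. Then $x_i=cy+se_i$, where $s^2=1-c^2$ and $y,e_1,\dots,e_N$ are orthonormal.

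Weights $w_i$ on $k$ distinct coordinates have objective $(1-c\sum w_i)^2+(s^2+\lambda)\sum w_i^2$. With $\sigma=(s^2+\lambda)/c^2$, the optimal weights are all $1/(c(k+\sigma))$. The optimal value, and the disagreement between fits on disjoint sets, are
$$J=\frac{\sigma}{k+\sigma},\qquad D=\frac{2s^2}{s^2+\lambda}\cdot\frac{k\sigma}{(k+\sigma)^2}.\tag{7}$$
Let $Q$ be uniform on the coordinates. As $N\to\infty$, repeated draws have vanishing probability, so $\bar J_k$ and $D_k$ tend to the values in (7). The right side of Theorem 3.1 tends to $2pk\sigma/(k+\sigma)^2$. The limiting ratio is $s^2/(p(s^2+\lambda))$, which tends to $1$ as $c\to0$. $\square$

Combining many noise levels keeps disagreement high over an exponential range of sizes.

**Theorem 3.4 (Exponential size without dropout).** *Let $p=1$. For every $K\ge1$ there is an instance with $y\equiv1$ such that*
$$D_k\ge\frac2{\ln K+23}\qquad\text{for all }1\le k\le K.$$

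*Proof.* Let $\ell=\lceil K^{1/3}\rceil$ and $s_j=j^3$. For $1\le j\le\ell$ define
$$\pi_j=\frac1{s_{j+1}-s_j},\qquad \sigma_j^2=s_j\pi_j,\qquad w_j=\sigma_j^{-2}+9\cdot\mathbf 1\{j=1\}+2\cdot\mathbf 1\{j=\ell\}.$$
Then $\sum_j\pi_j\le\sum_j\frac1{3j(j+1)}\le\frac13$. Since $\sigma_j^{-2}=3/j+3/j^2+1/j^3$ and $\ell\le2K^{1/3}$,
$$W:=\sum_jw_j\le3\ln\ell+20.2<\ln K+23 .$$

Take orthonormal vectors $u_j,e_{j,i}$ for $j\le\ell$ and $i\le N$, and set $y=\sum_j\sqrt{w_j/W}\,u_j$. Their span embeds isometrically in $L^2[0,1]$ with $y\equiv1$. With probability $\pi_j$, a draw from $Q$ has type $j$ and equals $u_j+\sigma_je_{j,i}$ for a uniform $i$. Otherwise it is $0$.

Let $n_j$ count the draws of type $j$ in $G$, and put $X_j=n_j/(n_j+\sigma_j^2)$. Suppose that no $e_{j,i}$ occurs twice in $G\cup G'$. Least squares then gives each draw of type $j$ the weight $\sqrt{w_j/W}/(n_j+\sigma_j^2)$, so
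$$\|f_G\|^2=\sum_j\frac{w_j}WX_j,\qquad\langle f_G,f_{G'}\rangle=\sum_j\frac{w_j}WX_jX_j'.$$
Repetitions have vanishing probability as $N\to\infty$, and disagreement is at most $4$. Therefore
$$D_k\to\frac2W\sum_jw_jv_j,\qquad v_j=\mathbb EX_j\,(1-\mathbb EX_j).$$

Let $B\sim\mathrm{Bin}(k-1,\pi_j)$. Jensen's inequality gives
$$\mathbb EX_j=\mathbb E\frac{k\pi_j}{1+B+\sigma_j^2}\ge\frac k{k+s_{j+1}},\qquad 1-\mathbb EX_j=\mathbb E\frac{\sigma_j^2}{n_j+\sigma_j^2}\ge\frac{s_j}{k+s_j}.$$
Since $\sigma_j^{-2}=(s_{j+1}-s_j)/s_j$, we get a telescoping sum:
$$\sum_j\sigma_j^{-2}v_j\ge\sum_j\Big(\frac k{k+s_j}-\frac k{k+s_{j+1}}\Big)=1-\frac1{k+1}-\frac k{k+s_{\ell+1}}.$$
The extra weights cover the two subtracted terms. Indeed, $9v_1\ge\frac{9k}{(k+1)(k+8)}\ge\frac1{k+1}$, and $2v_\ell\ge\frac k{k+s_{\ell+1}}$ because $k\le s_\ell$. Thus $\sum_jw_jv_j\ge1$ for all $k\le K$, and any sufficiently large $N$ works. $\square$

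Let $K(\alpha)$ be the least $K$ such that, whenever $R_0\le1$, ordinary stacking has $D_k\le\alpha$ for some $k\le K$. Corollary 3.2 and Theorem 3.4 determine it up to a constant factor:
$$e^{-23}\,e^{2/\alpha}\le K(\alpha)\le2e^{2/\alpha}.$$

## 4 Gradient Boosting

Let $\mathcal H$ be any class containing $0$, and let $\nu\in(0,1]$. Starting from $f_0=0$, boosting computes the residual $r_{t-1}=y-f_{t-1}$, obtains $h_t\in\mathcal H$ with
$$\|r_{t-1}-h_t\|^2\le\inf_{h\in\mathcal H}\|r_{t-1}-h\|^2+\eta_t,$$
and sets $f_t=f_{t-1}+\nu h_t$. A run is *exact* if all $\eta_t=0$.

A run uses *line search* if $\mathcal H$ is closed under scalar multiplication and $\langle r_{t-1},h_t\rangle=\|h_t\|^2$. For such classes, exact runs satisfy this automatically. Line search implies
$$\nu(2-\nu)\sum_{t\le k}\|h_t\|^2=R_0-\|r_k\|^2.\tag{8}$$
For a symmetric class $\mathcal C$ of unit vectors, the algorithm of Eaton et al. is the case $\nu=1$, $\mathcal H=\mathbb R\,\mathcal C$, with line search. An error $\varepsilon_t$ in their correlation oracle gives $\eta_t\le2\sqrt{R_0}\,\varepsilon_t$.

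### 4.1 Agreement Upper Bounds

The key observation is that each run could have chosen the other's weak learner. This limits how fast the inner product of the two residuals can fall.

**Theorem 4.1 (Agreement at every iteration).** *Consider two runs with the same $\mathcal H$ and $\nu$. Fix $k$ and let $\eta=\sum_{t\le k}(\eta_t+\eta_t')$. With line search,*
$$D(f_k,f_k')\le\frac{2\nu}{2-\nu}R_0+\nu\eta .$$
*Without line search, $D(f_k,f_k')\le\frac\nu{1-\nu}(2R_0+\eta)$ for $\nu<1$.*

*Proof.* Define
$$\Phi_t=\sup_{h\in\mathcal H}\big(2\langle r_t,h\rangle-\|h\|^2\big)\in[0,\|r_t\|^2],$$
and define $\Phi_t'$ likewise. The oracle guarantees
$$\Phi_{t-1}+\|h_t\|^2\le2\langle r_{t-1},h_t\rangle+\eta_t.\tag{9}$$
Expanding the updates gives
$$2\langle r_{t-1},r'_{t-1}\rangle-2\langle r_t,r_t'\rangle=\nu\langle h_t,r'_{t-1}+r_t'\rangle+\nu\langle h_t',r_{t-1}+r_t\rangle.$$
For all $s$ we have $2\langle h_t,r_s'\rangle\le\Phi_s'+\|h_t\|^2$, and the same holds with the runs exchanged. So the right side is at most
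$$\nu\Big(\|h_t\|^2+\frac{\Phi_{t-1}+\Phi_t}2\Big)+\nu\Big(\|h_t'\|^2+\frac{\Phi'_{t-1}+\Phi'_t}2\Big).$$
Sum over $t\le k$. Using $\sum_t\frac12(\Phi_{t-1}+\Phi_t)\le\sum_t\Phi_{t-1}+\frac12\|r_k\|^2$ and (9), we obtain
$$2R_0-2\langle r_k,r_k'\rangle\le2\nu\sum_t\big(\langle r_{t-1},h_t\rangle+\langle r'_{t-1},h'_t\rangle\big)+\frac\nu2\big(\|r_k\|^2+\|r_k'\|^2\big)+\nu\eta .$$
Add to this the identity
$$\|r_k\|^2-R_0=-2\nu\sum_t\langle r_{t-1},h_t\rangle+\nu^2\sum_t\|h_t\|^2\tag{10}$$
and its primed version. The result is
$$D(f_k,f_k')\le B+B'+\nu\eta,\qquad B=\nu^2\sum_t\|h_t\|^2+\frac\nu2\|r_k\|^2 .$$

With line search, (8) and $\frac\nu2\le\frac\nu{2-\nu}$ give $B\le\frac\nu{2-\nu}R_0$, proving the first claim.

In general, (9) gives $2\langle r_{t-1},h_t\rangle\ge\|h_t\|^2-\eta_t$. Then (10) gives $\nu(1-\nu)\sum_t\|h_t\|^2\le R_0-\|r_k\|^2+\nu\sum_t\eta_t$. Hence $B\le\frac\nu{1-\nu}(R_0+\nu\sum_t\eta_t)$, proving the second. $\square$

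The second bound applies directly to separate training samples. Suppose that $y$ and all $h\in\mathcal H$ take values in $[-1,1]$, and that each run minimizes empirical squared error over $\mathcal H$ at each step. Suppose also that both samples estimate every $\mathbb E[hy]$ and $\mathbb E[hh']$ to within $\zeta$. Then $\eta_t\le(6+4\nu(t-1))\zeta$, and at training time $T=\nu k$,
$$D(f_k,f_k')\le\frac{2\nu+4T(T+3)\zeta}{1-\nu}.$$

For large learning rates we still obtain agreement at some iteration.

**Theorem 4.2 (Agreement without shrinkage).** *For any $\nu\in(0,1]$, two runs with line search satisfy*
$$\sum_{k=1}^K\frac{D(f_k,f_k')}k\le8R_0+4\nu\sum_{t\le K}(\eta_t+\eta_t').$$

*Proof.* Closure under scaling gives $|\langle r_t,h\rangle|\le\sqrt{\Phi_t}\,\|h\|$ for $h\in\mathcal H$. Line search gives $\|h_t\|^2\le\Phi_{t-1}\le\|h_t\|^2+\eta_t$. With $u_t=\sqrt{\Phi_t}+\sqrt{\Phi_t'}$,
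$$D(f_k,f_k')=\langle r_k'-r_k,f_k-f_k'\rangle\le\nu u_k\sum_{t=0}^{k-1}u_t .$$
Hardy's inequality states that $\sum_{k\le K}(\frac1k\sum_{t<k}u_t)^2\le4\sum_{t<K}u_t^2$. Together with Cauchy–Schwarz, it gives
$$\sum_{k\le K}\frac{D(f_k,f_k')}k\le2\nu\sum_{t=0}^Ku_t^2\le4\nu\sum_{t=0}^K(\Phi_t+\Phi_t').$$
Finally, (8) and $\Phi_K\le\|r_K\|^2$ give $\nu\sum_{t=0}^K\Phi_t\le R_0+\nu\sum_{t\le K}\eta_t$. $\square$

These estimates also recover the known convergence of exact runs. They show that $u_k\to0$ and $\liminf_k u_k\sum_{t<k}u_t=0$. If $g$ is a sum of weak learners of total norm $\tau$, then $\mathrm{MSE}(f_k)-\mathrm{MSE}(g)\le2\langle r_k,g-f_k\rangle\le2u_k(\tau+\nu\sum_{t<k}u_t)$. Hence the error decreases to $R(\operatorname{span}\mathcal H)$.

### 4.2 Boosting Lower Bounds

**Theorem 4.3.** *There are instances with $y\equiv1$, a symmetric class $\mathcal C$ of unit vectors, and two exact runs over $\mathbb R\,\mathcal C$, as follows.*

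1. *For each $\nu\in(0,1]$, some $D(f_k,f_k')$ can be made arbitrarily close to $\nu(1-\nu^2/4)$.*
2. *For $\nu=1$, the label is a sum of two elements of $\mathcal C$, and $D(f_k,f_k')=k^{-\vartheta+o(1)}$ along an infinite sequence of $k$, where $\vartheta=\ln(8/5)/\ln(5/2)<0.513$.*

*Proof.* Fix $\gamma\in(0,1)$ and an orthonormal family $y,e_0,e_1,\dots,e_1',e_2',\dots$ in $L^2[0,1]$. We define the first run in stages, starting from $r_0=y$. Write $a_t=\langle r_t,y\rangle$. For a stage starting at time $T$, set
$$c=\frac{\gamma a_T}{\|r_T\|}\in(0,\gamma],\qquad s=\sqrt{1-c^2},\qquad q=1-\nu c^2 .$$
The length of the stage is the least $n$ with $q^n<\nu/2$. For $1\le i\le n$ let
$$g_{T+i}=c\,\frac{r_T}{\|r_T\|}+s\,e_{T+i},$$
and update by $r_t=r_{t-1}-\nu\langle r_{t-1},g_t\rangle g_t$. Induction gives $\langle r_{t-1},g_t\rangle=\gamma a_{t-1}$ and
$$r_{T+i}=q^ir_T-\nu s\gamma a_T\sum_{l=1}^iq^{l-1}e_{T+l},\qquad a_{T+i}=q^ia_T.\tag{11}$$
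In particular, $\|r_t\|/a_t$ is nondecreasing.

Define the second run with $e_t'$ in place of $e_t$. Let $\mathcal C$ consist of all $g_t$, all $g_t'$, the two vectors $\gamma y\pm\sqrt{1-\gamma^2}\,e_0$, and the negatives of all these.

By symmetry, both runs are exact if $|\langle r_t,g\rangle|\le\gamma a_t$ for all $t$ and $g\in\mathcal C$. The two extra vectors give equality. For $g=g'_{T+l}$, the inner product is $ca_ta_T/\|r_T\|\in[0,\gamma a_t]$. For $g=g_{T+l}$ there are three cases.

- If $t\le T$, then $|\langle r_t,g\rangle|\le c\|r_t\|\le\gamma a_t$, because $\|r_t\|/a_t$ is nondecreasing.
- If $t=T+i$ with $1\le i\le n$, then $\langle r_t,g\rangle=\gamma a_T(q^i-\nu s^2q^{l-1}\mathbf 1\{l\le i\})$. The bound follows from $\nu s^2\le\nu q\le2q^n\le2q^i$.
- If $t>T+n$, then $r_t$ equals $(a_t/a_{T+n})r_{T+n}$ plus a vector orthogonal to $g$, so the previous case applies.

The residuals of the two runs share only the direction $y$, so $D(f_t,f_t')=2(\|r_t\|^2-a_t^2)$. With $\rho=q^n\in[q\nu/2,\nu/2)$, equation (11) gives
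$$\kappa:=\frac{\|r_{T+n}\|^2}{\|r_T\|^2}=\rho^2+\frac{\nu s^2}{2-\nu c^2}(1-\rho^2).$$
After the first stage, the disagreement is $2(\kappa-\rho^2)$. As $\gamma\to0$ this tends to $\nu(1-\nu^2/4)$, proving part 1.

For part 2, take $\nu=1$ and $\gamma=1/2$, so the two extra vectors sum to $y$. Each stage multiplies $c^2$ by $\rho^2/\kappa$. This is at most $1/2$, since $\kappa\ge\rho^2+\frac37\cdot\frac34\ge2\rho^2$. Thus $c\to0$, and consequently
$$\rho\to\tfrac12,\qquad\kappa\to\tfrac58,\qquad\rho^2/\kappa\to\tfrac25,\qquad n\sim(\ln2)/c^2 .$$
Stage $j$ therefore starts at time $T=(5/2)^{j+o(j)}$, when the disagreement is $2\|r_T\|^2(1-4c^2)=(5/8)^{j+o(j)}$. $\square$

On the instance of part 2, Theorem 4.5 of Eaton et al. would give $128/k$. The gap is in their Lemma 4.2, which cancels the term $\langle y-f,f\rangle$ by replacing $y-f$ with $f-y$ in an inequality that lacks this symmetry. Their Frank–Wolfe bound does not use that lemma.

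## 5 Neural Networks, Regression Trees, and Other Additive Classes

Let $\mathcal H$ be any class closed under scalar multiplication, and let $J_k=\inf_{\mathbf h\in\mathcal H^k}J(\mathbf h)$. The crossover of two tuples stays in $\mathcal H^k$, however non-convex $\mathcal H$ is.

**Theorem 5.1 (Agreement of dropout minimizers).** *Suppose that $\mathbf h,\mathbf h'\in\mathcal H^k$ both have objective at most $J_k+\varepsilon$. Their predictors satisfy*
$$D(f,f')\le4p\cdot\frac{2k}{2k-1+p}\,(J_k-J_{2k})+4\varepsilon .$$
*If $p<1$, they also satisfy*
$$D(f,f')\le\frac k{2k-1}\cdot\frac p{1-p}\,R_0+4\varepsilon .$$

*Proof.* Put $\Sigma=S(\mathbf h)+S(\mathbf h')$, $\beta=1-\frac1{2k}$ and $X=D(f,f')/4-\varepsilon$. Near-optimality and (4) give
$$\mathrm{MSE}(\bar f)+X+\frac\lambda2\Sigma\le J_k.\tag{12}$$
Every multiple $c\mathbf z$ of the crossover lies in $\mathcal H^k$. By (3) and Lemma 2.2,
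$$J_k\le\mathrm{MSE}(c\bar f)+c^2\Big(\frac1{4\beta}+\frac\lambda2\Big)\Sigma.\tag{13}$$
Taking $c=1$ and comparing with (12) shows that $\Sigma\ge4\beta X$.

Halving all $2k$ components gives a tuple in $\mathcal H^{2k}$, so $J_{2k}\le\mathrm{MSE}(\bar f)+\lambda\Sigma/4$. With (12), this yields
$$J_k-J_{2k}\ge X+\frac\lambda4\Sigma\ge(1+\lambda\beta)X .$$
The first claim follows because $1+\lambda\beta=(2k-1+p)/(2kp)$.

For the second, choose $c\in(0,1)$ with $c^2=2\lambda\beta/(1+2\lambda\beta)$. The $\Sigma$ terms in (12) and (13) then cancel, leaving
$$X\le2(1-c)\langle y,\bar f\rangle-(1-c^2)\|\bar f\|^2\le\frac{1-c}{1+c}R_0\le\frac{1-c^2}{4c^2}R_0=\frac{R_0}{8\lambda\beta}.$$
The second inequality maximizes over $\bar f$, and the third uses $1+c\ge2c$. Multiplying by $4$ finishes the proof. $\square$

Decision stumps show that both leading constants are optimal. Use the distribution from Proposition 3.3 with $N\ge2k$. A stump has the form $a+bx_i$, and constant terms only increase $J$. By Cauchy–Schwarz, equal weights on distinct coordinates are optimal. So (7) describes two exact minimizers, and
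$$\frac D{J_k-J_{2k}}=\frac{2s^2}{s^2+\lambda}\cdot\frac{2k+\sigma}{k+\sigma}.$$
This tends to $4p$ as $k\to\infty$ and then $c\to0$. Choosing instead $c^2=1/(p(k+1))$ for large $k$ gives $\sigma=k$ and $D\to p/2$.

Maurey's argument bounds the cost in accuracy.

**Lemma 5.2 (Accuracy).** *If $u=\sum_ju_j$ is a finite sum of elements of $\mathcal H$ and $\tau=\sum_j\|u_j\|$, then $J_k\le\mathrm{MSE}(u)+\tau^2/(pk)$. In particular, $J_k\le R(\mathcal H)+R_0/(pk)$.*

*Proof.* We may assume $\tau>0$. Draw the $h_i$ independently, taking $h_i=\tau u_j/(k\|u_j\|)$ with probability $\|u_j\|/\tau$. Then $\mathbb Ef_{\mathbf h}=u$ and $\operatorname{Var}f_{\mathbf h}\le\tau^2/k=S(\mathbf h)$. Apply (3) and $1+\lambda=1/p$. For the last claim, rescale any $u\in\mathcal H$ optimally. This does not increase its error and ensures $\|u\|^2\le R_0$. $\square$

Combining the two results gives polynomial size.

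**Corollary 5.3.** *Let $R_0\le1$, $\alpha\in(0,1]$, $p=\alpha/(1+\alpha)$ and $k\ge2/\alpha^2$. Any two $\varepsilon$-minimizers of $J$ over $\mathcal H^k$ have disagreement at most $\alpha+4\varepsilon$, and each has error at most $R(\mathcal H)+\alpha+\varepsilon$.*

### 5.1 Application to Neural Networks

Let $\mathcal H=\mathrm{NN}_n$ be the class of ReLU networks with at most $n$ internal nodes and an affine output. A sum of $k$ such networks lies in $\mathrm{NN}_{kn}$. Corollary 5.3 thus applies to networks with $n\lceil2/\alpha^2\rceil$ nodes. At $p=k=1$, Theorem 5.1 recovers Corollary 5.2 of Eaton et al., since $J_2\ge R(\mathrm{NN}_{2n})$.

Architecture search is not needed, because $\mathcal H$ can be any fixed architecture with a linear output layer. If $\mathcal H$ consists of single neurons with their output weights, then $J$ is the usual dropout objective for one hidden layer. Its minimizers agree to within $pR_0/(1-p)$ at every width and input dimension.

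### 5.2 Application to Regression Trees

Let $\mathcal H$ be the class of trees of depth at most $d$ with real leaf values. Then $J$ is the error of a forest under dropout of whole trees. By grafting, a sum of $k$ trees is one tree of depth at most $kd$. Corollary 5.3 therefore gives depth $d\lceil2/\alpha^2\rceil$, where the doubling argument gives $d\,2^{4/\alpha}$.

## 6 Generalization to Multi-Dimensional Strongly Convex Losses

Now let models take values in $\mathbb R^d$, with $\|f\|^2=\mathbb E\|f(x)\|_2^2$. Let the loss $\mathcal L\ge0$ be $\mu$-strongly convex and $L$-smooth in the prediction. Put $R(f)=\mathbb E\,\mathcal L(y,f(x))$ and assume $R(0)<\infty$. We use the explicit penalty $J(\mathbf h)=R(f_{\mathbf h})+\lambda S(\mathbf h)$ with $\lambda\ge0$.

Expanding the loss around $\mathbb EF$ replaces (3) by
$$\frac\mu2\operatorname{Var}F\le\mathbb ER(F)-R(\mathbb EF)\le\frac L2\operatorname{Var}F.\tag{14}$$

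**Theorem 6.1 (Agreement for strongly convex losses).** *For stacking and all $m>k$,*
$$D_k\le\frac4{\mu(1+2\lambda/L)}\cdot\frac m{m-k}\,(\bar J_k-\bar J_m).$$
*For two $\varepsilon$-minimizers over $\mathcal H^k$, with $\beta=1-\frac1{2k}$,*
$$D(f,f')\le\frac8\mu\Big(\frac{J_k-J_{2k}}{1+2\beta\lambda/L}+\varepsilon\Big).$$
*Smoothness is not needed when $\lambda=0$.*

*Proof.* We keep the notation of Theorem 3.1. Optimality under scaling gives $\frac\mu2\|f_G\|^2\le R(0)$, so $v$ is finite. By Lemma 2.1,
$$\mathbb E\operatorname{avg}_A\|f_{\mathbf h^A}-f_{\mathbf a}\|^2=v-\operatorname{Var}f_{\mathbf a}\ge(1-\theta)v .$$
Applying the lower bound in (14) to a uniformly random subset $A$ gives
$$\bar J_m\le\mathbb EJ(\mathbf a)\le\bar J_k-(1-\theta)\Big(\frac\mu2v+\lambda\mathbb ES\Big).$$
This proves the first claim for $\lambda=0$. For $\lambda>0$, use the lower bound in (14) for the midpoint and the upper bound for the crossover. The argument for (6) then gives
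$$\mu(2k-1)D_k\le L(4k\,\mathbb ES-D_k).$$
Since $\mu\le L$, it follows that $\mathbb ES\ge\mu v/L$. Substituting proves the first claim.

For the second, put $X=\mu D(f,f')/8-\varepsilon$. Near-optimality and (14) give $R(\bar f)+X+\lambda\Sigma/2\le J_k$. Halving all components then gives $J_k-J_{2k}\ge X+\lambda\Sigma/4$, which suffices for $\lambda=0$. The crossover gives
$$J_k\le R(\bar f)+\frac{L\Sigma}{8\beta}+\frac\lambda2\Sigma,$$
so $\Sigma\ge8\beta X/L$. Hence $J_k-J_{2k}\ge(1+2\beta\lambda/L)X$. $\square$

The case $\lambda=0$, $m=2k$ is Theorem 6.4 of Eaton et al. Both learning curves lie in $[0,R(0)]$, so for exact minimizers disagreement is $O(LR(0)/(\mu\lambda))$ at every size.

## References

- R. Arora, P. Bartlett, P. Mianjy, N. Srebro. Dropout: explicit forms and capacity control. ICML, 2021.
- S. Artstein, K. Ball, F. Barthe, A. Naor. Solution of Shannon's problem on the monotonicity of entropy. *J. Amer. Math. Soc.*, 2004.
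- R. Bassily, V. Feldman, C. Guzmán, K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS, 2020.
- P. Bühlmann, B. Yu. Analyzing bagging. *Ann. Statist.*, 2002.
- C. Dombry, J.-J. Duchamps. Infinitesimal gradient boosting. *Stochastic Process. Appl.*, 2024.
- E. Eaton, S. Goel, M. Hussing, M. Kearns, A. Roth, S. Sengupta, J. Sorrell. Model agreement via anchoring. arXiv:2602.23360, 2026.
- R. Freund, P. Grigas, R. Mazumder. A new perspective on boosting in linear regression via subgradient optimization and relatives. *Ann. Statist.*, 2017.
- J. Friedman. Greedy function approximation: a gradient boosting machine. *Ann. Statist.*, 2001.
- W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.
- R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC, 2022.
- A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, F. Gabriel. Implicit regularization of random feature models. ICML, 2020.
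- L. Jones. On a conjecture of Huber concerning the convergence of projection pursuit regression. *Ann. Statist.*, 1987.
- J. Klusowski, J. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.
- E. Livshitz, V. Temlyakov. Two lower estimates in greedy approximation. *Constr. Approx.*, 2003.
- M. Madiman, A. Barron. Generalized entropy power inequalities and monotonicity properties of information. *IEEE Trans. Inform. Theory*, 2007.
- C. Marx, F. Calmon, B. Ustun. Predictive multiplicity in classification. ICML, 2020.
- M. Milani Fard, Q. Cormier, K. Canini, M. Gupta. Launch and iterate: reducing prediction churn. NeurIPS, 2016.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- *Small Steps or Many Trees? An Exact Theory of Boosting in High Dimensions.* arXiv:2612.10720, 2026.
- N. Srivastava, G. Hinton, A. Krizhevsky, I. Sutskever, R. Salakhutdinov. Dropout: a simple way to prevent neural networks from overfitting. *JMLR*, 2014.
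- H. Zhang, J. Shao, R. Salakhutdinov. Deep neural networks with multi-branch architectures are less non-convex. arXiv:1806.01845, 2018.
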